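# On Convergence Rates for Gradient Matching Tuned by Forwards Prediction Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report concerns the accuracy of gradient matching for differential equations when its bandwidth is chosen by Forwards Prediction Error (FPE). Gradient matching (Ellner, Seifu, and Smith, 2002) smooths the data with a bandwidth $\lambda$ and fits the equation to the smooth. FPE (Ellner, 2007; Morton, Kang, and Henderson, 2009) scores $\lambda$ by starting the fitted equation from the smooth at $N$ time points and comparing the next $h$ time units of each solution with the data. Hooker and Ellner (2010, Section 4) argue that this combination is consistent. They describe its rate as nonparametric, but derive neither an upper nor a lower bound for it.

One might hope to improve consistency to the rate $n^{-1/2}$. Gradient matching attains that rate with deterministic undersmoothing and a weight that vanishes at the boundary (Brunel, 2008; Gugushvili and Klaassen, 2012). Dattner and Gugushvili (2018) select a bandwidth by the fit of a solved trajectory, but among a fixed number of candidates, each assumed to be $\sqrt n$-consistent already. We know of no result on whether FPE finds such a bandwidth.

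We show that it usually does not, and that there are sharp exceptions. We treat a smooth, identifiable, fully observed system of dimension $d$, with equally spaced data, Gaussian errors, fixed $h$ and a weight vanishing near the boundary. Bandwidths range from $n^{-1/3}\log n$ to $1/\log n$, and the leading smoothing bias of the parameter estimate is assumed not to vanish. For local linear smoothing and $N$ separated starting points, the results are as follows.

1. If $Nd\ge3$, the parameter error is of exact order $n^{-2/5}$. This remains true when the starting points fill an interval.
2. If $Nd=1$, the error is $O_p(n^{-1/2})$.
3. If $Nd=2$ and the kernel is continuous, the exact order is $n^{-2/5}$. If the kernel jumps at the ends of its support, *the exponent of the rate remains random in the limit*, and we find its distribution. For the uniform kernel, the parametric rate is attained with limiting probability $1-\frac34\log2\approx0.48$.

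We prove these results for local polynomials of every odd degree $r-1$, with $r/(2r+1)$ in place of $2/5$. The three cases reflect the transience, point recurrence and neighbourhood recurrence of Brownian motion, with the bandwidth playing the role of time.

## 2 FPE and Bandwidths in Gradient Matching

Let $t_i=i/n$ for $i=1,\dots,n$, and let

$$y_i=x^*(t_i)+\epsilon_i\in\mathbb R^d,\qquad \dot x^*(t)=f(x^*(t);t,\theta_0)\quad(0\le t\le1).$$

The $\epsilon_i$ are independent $N(0,\sigma^2I_d)$ with $\sigma>0$, $f$ is infinitely differentiable, and $\theta_0$ is interior to a compact set $\Theta\subset\mathbb R^p$. Write $A(t)$ and $B(t)$ for $\partial_xf$ and $\partial_\theta f$ at $(x^*(t);t,\theta_0)$.

The kernel $K$ is an even probability density, zero outside $[-1,1]$, whose restriction to $[0,1]$ is continuously differentiable. We allow $K(1)>0$. Fix an even $r\ge2$. Let $\hat x_\lambda$ and $\hat{\dot x}_\lambda$ be the intercept and slope of the local polynomial fit of degree $r-1$, for $\lambda$ in

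$$\Lambda_n=\{m/n:\ m\in\mathbb N,\ n^{-1/3}\log n\le m/n\le1/\log n\}.$$

Up to logarithms, this is the range in which both estimates are consistent in general. Throughout, $m=n\lambda$. For an infinitely differentiable weight $w\ge0$ with compact support in $(0,1)$, set

$$\hat\theta_\lambda=\operatorname*{argmin}_{\theta\in\Theta}\frac1n\sum_iw(t_i)\|\hat{\dot x}_\lambda(t_i)-f(\hat x_\lambda(t_i);t_i,\theta)\|^2 .$$

This is the criterion in Hooker and Ellner (2010), evaluated on the design and weighted. Without the weight, boundary terms generally produce a nonparametric rate even for deterministic smoothing (Brunel, 2008). The weight therefore isolates the effect of FPE.

The starting points $t_1^0,\dots,t_{N_n}^0$ are deterministic design points in $I=[\delta,1-h]$, with $\delta,h>0$ fixed. Their empirical distribution is $\nu_n$. If $x(t;s,z,\theta)$ is the solution passing through $z$ at time $s$, the selection criterion is

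$$\mathrm{FPE}_2(\lambda,h)=\sum_{j=1}^{N_n}\frac1{n_j}\sum_{t_i\in[t_j^0,\,t_j^0+h]}\big\|y_i-x\big(t_i;t_j^0,\hat x_\lambda(t_j^0),\hat\theta_\lambda\big)\big\|^2 .$$

Here $n_j$ counts the terms of the inner sum, and the criterion is infinite if a solution fails to exist. Let $\hat\lambda$ minimize it over $\Lambda_n$ and put $\hat\theta=\hat\theta_{\hat\lambda}$. Any measurable choices of minimizers may be used.

We need the usual equivalent kernels (Fan and Gijbels, 1996),

$$K_j(u)=K(u)\sum_{l=0}^{r-1}(S^{-1})_{jl}u^l,\qquad S=\Big(\int u^{j+l}K(u)\,du\Big)_{0\le j,l<r},$$

and the constants

$$\mu_j=\frac{\int u^{r+j}K_j(u)\,du}{(r+j)!},\qquad\tau^2=\sigma^2\!\int K_0^2,\qquad\kappa=\frac{K_0(1)^2}{\int_0^1K_0^2},\qquad\gamma=\frac r{2r+1}.$$

A continuous kernel has $\kappa=0$. For $r=2$ we have $K_0=K$, and the uniform kernel has $\kappa=1$. The setting above and the following two conditions are assumed in all results.

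**(C1)** The only zero in $\Theta$ of $\int w\|\dot x^*-f(x^*;t,\theta)\|^2dt$ is $\theta_0$. The matrices $J=\int wB^\top B\,dt$ and $\int_s^{s+h}B^\top B\,dt$, for $s\in I$, are nonsingular.

**(C2)** The vector $b=J^{-1}\int wB^\top\big(\mu_1x^{*(r+1)}-\mu_0Ax^{*(r)}\big)dt$ is not zero.

An example shows the mechanism. Take $\dot x=\theta x$ with $\theta_0x^*(0)\neq0$, $w\not\equiv0$, $r=2$ and the uniform kernel. Both conditions hold, with $b=-\theta_0^3/15$. The smooth is an average of $2m+1$ observations. As a process in $m$, its noise at a given point has the law of $\sigma W(1/(2m+1))$ for a Brownian motion $W$. A small bandwidth reduces the bias of $\hat\theta_\lambda$, but FPE will accept it only if the noise happens to be near zero at every starting point. With $N$ separated points, this asks an $N$-dimensional Brownian motion to come close to the origin.

Two lemmas make this precise. In them, all $O_p$ and $o_p$ terms are uniform over $\lambda\in\Lambda_n$. The letter $C$ denotes constants that may change from line to line. The first lemma is a version, uniform in the bandwidth, of the linearization used by Brunel (2008) and Gugushvili and Klaassen (2012).

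**Lemma 2.1.** *We have $\hat\theta_\lambda-\theta_0=\lambda^r\{b+o_p(1)\}+O_p(n^{-1/2})$.*

*Proof.* We use only design points in $I\cup\operatorname{supp}w$, whose smoothing windows lie inside $(0,1)$ for large $n$. At these points,

$$\hat x_\lambda(t_i)=\sum_{|k|\le m}\ell_ky_{i+k},\qquad\hat{\dot x}_\lambda(t_i)=\sum_{|k|\le m}\ell'_ky_{i+k},$$

with $\ell_k$ even and $\ell_k'$ odd in $k$. The discrete moment matrix is $S+O(1/m)$, so

$$\ell_k=m^{-1}K_0(k/m)+O(m^{-2}),\qquad\lambda\ell'_k=m^{-1}K_1(k/m)+O(m^{-2}).\tag{1}$$

The fit reproduces polynomials of degree $r-1$, and $\sum\ell'_kk^r=0$ by parity. For smooth $g$, Taylor's theorem therefore gives, uniformly,

$$\begin{aligned}\sum\ell_kg(t+k/n)&=g(t)+\lambda^r\{\mu_0g^{(r)}(t)+o(1)\},\\ \sum\ell'_kg(t+k/n)&=\dot g(t)+\lambda^r\{\mu_1g^{(r+1)}(t)+o(1)\}.\end{aligned}\tag{2}$$

Put $e=\hat x_\lambda-x^*$ and $e'=\hat{\dot x}_\lambda-\dot x^*$. Their random parts are $\xi_\lambda(t_i)=\sum\ell_k\epsilon_{i+k}$ and $\xi'_\lambda(t_i)=\sum\ell'_k\epsilon_{i+k}$, with variances $O(1/m)$ and $O(1/(m\lambda^2))$. A union bound over at most $n^2$ pairs $(i,\lambda)$ gives

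$$\max\|\xi_\lambda(t_i)\|=O_p(n^{-1/3}),\qquad\max\|\xi'_\lambda(t_i)\|=O_p(1/\log n).\tag{3}$$

The matching criterion thus converges to the integral in (C1), uniformly in $(\lambda,\theta)$. Hence $\hat\theta_\lambda-\theta_0=o_p(1)$, and the Hessian between $\theta_0$ and $\hat\theta_\lambda$ is $2J+o_p(1)$. The first-order condition gives $\hat\theta_\lambda-\theta_0=\{J+o_p(1)\}^{-1}U_\lambda$, where

$$U_\lambda=\frac1n\sum_i\Big[wB^\top(e'-Ae)+wH(e,e')\Big](t_i)+O_p(\lambda^{2r}+n^{-2/3}).$$

Here $H$ is the bounded deterministic bilinear map formed from $\partial_x\partial_\theta f$, and the remainder bounds the terms of order $\|e\|^2$.

By (2), the mean of the linear term is $\lambda^r\{Jb+o(1)\}$. Let $\Psi=wB^\top$, extended by zero outside $(0,1)$. Exchanging sums and applying (2) to $\Psi$ and $\Psi A$ shows that the random part of the linear term is

$$-\frac1n\sum_j\big\{\dot\Psi(t_j)+\Psi(t_j)A(t_j)+O(\lambda^r)\big\}\epsilon_j .$$

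The part free of $\lambda$ is $O_p(n^{-1/2})$. The rest is Gaussian with standard deviation $O(\lambda^rn^{-1/2})$, and so is $o_p(\lambda^r)$ by a union bound.

By (2) and (3), $H(e,e')=H(\xi_\lambda,\xi'_\lambda)+o_p(\lambda^r)$. The terms $H(\xi_\lambda,\xi'_\lambda)(t_i)$ are centred because $\sum\ell_k\ell'_k=0$. They are $2m$-dependent, with variance $O(m^{-2}\lambda^{-2})$. Their weighted average therefore has variance $O(n^{-2}\lambda^{-3})=O(n^{-1}\log^{-3}n)$. A centred Gaussian quadratic form exceeds $t$ standard deviations in absolute value with probability at most $Ce^{-t/C}$. A last union bound makes this average $o_p(n^{-1/2})$. □

Let $\Phi(s,t)$ be the Jacobian of $x(t;s,z,\theta)$ in $(z,\theta)$ at $(x^*(s),\theta_0)$, and put

$$\Gamma(s)=\frac1h\int_s^{s+h}\Phi(s,t)^\top\Phi(s,t)\,dt .$$

This matrix is continuous in $s$ and positive definite. Indeed, suppose $\Phi(s,t)$ annihilates $(z,\vartheta)$ for all $t\in[s,s+h]$. Taking $t=s$ gives $z=0$. The variational equation then gives $B(t)\vartheta=0$ on the window, so $\vartheta=0$ by (C1).

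With $v_\lambda(s)=(\hat x_\lambda(s)-x^*(s),\ \hat\theta_\lambda-\theta_0)$, define

$$R_\lambda^2=\int v_\lambda^\top\Gamma v_\lambda\,d\nu_n,\qquad\rho_\lambda=\max\Big\{\lambda^r,\ \Big(\int\|\xi_\lambda\|^2d\nu_n\Big)^{1/2}\Big\}.$$

**Lemma 2.2.** *For any sequence of sets of starting points,*

$$R_{\hat\lambda}\le\{1+o_p(1)\}\min_{\Lambda_n}R_\lambda+O_p(n^{-1/2}),\tag{4}$$

$$\rho_{\hat\lambda}\le C\min_{\Lambda_n}\rho_\lambda+O_p(n^{-1/2}).\tag{5}$$

*Proof.* For $v$ in a fixed small ball, the solution with $(z,\theta)=(x^*(s),\theta_0)+v$ exists on $[s,s+h]$ for every $s\in I$. It equals $x^*(t)+\Phi(s,t,v)v$, where $\Phi(s,t,v)$ is smooth and $\Phi(s,t,0)=\Phi(s,t)$. By (2), (3) and Lemma 2.1, the $v_\lambda(t_j^0)$ tend to zero in probability, uniformly in $j$ and $\lambda$.

Summation by parts gives, simultaneously for all windows and all $v$ in the ball,

$$\Big|\frac1{n_j}\sum_i\epsilon_i^\top\Phi(t_j^0,t_i,v)v\Big|\le\frac{C\|v\|}n\max_{k\le n}\Big\|\sum_{i\le k}\epsilon_i\Big\|=\|v\|\,O_p(n^{-1/2}).$$

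Expanding the squares in the criterion now yields

$$N_n^{-1}\mathrm{FPE}_2(\lambda,h)=E_n+\{1+o_p(1)\}R_\lambda^2+O_p(n^{-1/2})R_\lambda,$$

where $E_n$ does not depend on $\lambda$. Comparing $\hat\lambda$ with a minimizer of $R_\lambda$ and solving the quadratic inequality proves (4).

The eigenvalues of $\Gamma$ are bounded away from zero and infinity. Lemma 2.1 and $b\ne0$ thus give $\lambda^r\le CR_\lambda+O_p(n^{-1/2})$. Since $\hat x_\lambda-x^*=\xi_\lambda+O(\lambda^r)$, we get $\rho_\lambda\le CR_\lambda+O_p(n^{-1/2})$. The same expansions give $R_\lambda\le C\rho_\lambda+O_p(n^{-1/2})$, and (5) follows from (4). □

## 3 FPE and the Nonparametric Rate

We next study the noise as a process in the bandwidth, a point of view used by Krieger and Pickands (1981) and Bhattacharya and Mack (1987). Let $\psi=K_0/(\int_0^1K_0^2)^{1/2}$, let $W$ be standard Brownian motion in $\mathbb R^D$, and define

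$$Z(u)=e^{-u/2}\int_0^{e^u}\psi(te^{-u})\,dW(t),\qquad u\in\mathbb R.$$

Define $V(u)$ in the same way with $-\psi(x)/2-x\psi'(x)$ in place of $\psi(x)$. By Brownian scaling, $(Z,V)$ is stationary and Gaussian, with $Z(u)\sim N(0,I_D)$. Its covariances at lag $u$ are continuous and $O(e^{-|u|/2})$. It is therefore ergodic, as is any stationary Gaussian process whose covariances are continuous and tend to zero (Maruyama, 1949).

Writing $\psi(t/v)=\psi(1)-\int_t^vts^{-2}\psi'(t/s)\,ds$ and using the stochastic Fubini theorem gives

$$dZ(u)=\psi(1)\,d\beta(u)+V(u)\,du,\tag{6}$$

where $d\beta(u)=e^{-u/2}dW(e^u)$ is a standard Brownian differential. Note that $\psi(1)^2=\kappa$. Since $\int_0^1\psi(\psi/2+x\psi')\,dx=\kappa/2$, we also have

$$V(u)=-\tfrac\kappa2Z(u)+V^\perp(u),\tag{7}$$

with $V^\perp(u)$ centred, Gaussian and independent of $Z(u)$.

**Lemma 3.1.** *Fix $q$ and $\eta>0$, and let $D=qd$. For design points $s_1,\dots,s_q\in I$ at mutual distances at least $\eta$, put $\Xi_m=(\xi_{m/n}(s_1),\dots,\xi_{m/n}(s_q))$. For large $n$, $Z$ can be constructed on an extension of the probability space so that, uniformly in the points,*

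$$E\max_{m\in n\Lambda_n}\ \sup_{\log m\le u\le\log(m+1)}\big\|\Xi_m-\tau e^{-u/2}Z(u)\big\|^2=O(n^{-7/6}).$$

*Proof.* For large $n$ the $q$ smoothing windows are disjoint, so it suffices to treat one point $t_i$. Represent $\epsilon_{i+k}$ as $\sigma\{\tilde W(k+\frac12)-\tilde W(k-\frac12)\}$ for a two-sided Brownian motion $\tilde W$. Set $W(t)=\{\tilde W(t)-\tilde W(-t)\}/\sqrt2$. With $[t]$ denoting the nearest integer,

$$\Xi_m=\sigma\int\ell_{[t]}\,d\tilde W(t),\qquad\tau m^{-1/2}Z(\log m)=\sigma\int m^{-1}K_0(t/m)\,d\tilde W(t).$$

By (1), the integrands differ by $O(m^{-2})$ on $[-m,m]$, by $O(m^{-1})$ on two intervals of length $\frac12$, and by zero elsewhere. The difference of the integrals is Gaussian and so has $L^{12}$ norm $O(1/m)$.

By (6) and Doob's inequality, the oscillation of $e^{-u/2}Z(u)$ on $[\log m,\log(m+1)]$ also has $L^{12}$ norm $O(1/m)$. There are at most $n$ values of $m$, all at least $n^{2/3}$. The maximum therefore has twelfth moment $O(n^{-7})$. □

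**Lemma 3.2.** *If $D\ge3$, or if $D=2$ and $\kappa=0$, then for all $\eta>0$,*

$$P\Big(\min_{0\le u\le1}\|Z(u)\|\le\eta\Big)\le C\eta^{1/2}.$$

*Proof.* Let $\phi(z)=\|z\|^{-1/2}$. Then $\Delta\phi=\frac12(\frac52-D)\|z\|^{-5/2}$, so $\kappa\Delta\phi\le0$ in both cases. Let $T$ be the first $u\ge0$ with $\|Z(u)\|\le\eta$. The gradient of $\phi$ is bounded before $T$, so Itô's formula, (6) and stationarity give

$$\eta^{-1/2}P(T\le1)\le E\phi(Z(T\wedge1))\le E\phi(Z(0))+\tfrac12E\big[\|V(0)\|\,\|Z(0)\|^{-3/2}\big].$$

The right side is finite by (7), since $D\ge2$. □

Write $X_n\asymp_pa_n$ if both $X_n/a_n$ and $a_n/X_n$ are $O_p(1)$. Put $\lambda_n=n^{-1/(2r+1)}$, so that $\lambda_n^r=(n\lambda_n)^{-1/2}=n^{-\gamma}$.

**Theorem 3.1.** *Assume (C1) and (C2), and let $\nu_n$ converge weakly to $\nu$. Suppose that $d\cdot\#\operatorname{supp}\nu\ge3$ (possibly infinite), or that $d\cdot\#\operatorname{supp}\nu=2$ and $\kappa=0$. Then*

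$$\hat\lambda\asymp_p\lambda_n,\qquad\|\hat\theta-\theta_0\|\asymp_pn^{-\gamma}.$$

*If $\nu$ has no atoms, then $\hat\lambda/\lambda_n\to c_*$ and $n^\gamma(\hat\theta-\theta_0)\to c_*^rb\ne0$ in probability. Here*

$$c_*^{2r+1}=\frac{\tau^2\int\operatorname{tr}\Gamma_{11}\,d\nu}{2r\int\bar v^\top\Gamma\bar v\,d\nu},\qquad\bar v(s)=\big(\mu_0x^{*(r)}(s),\,b\big),$$

*and $\Gamma_{11}$ is the upper left $d\times d$ block of $\Gamma$.*

The second statement includes the usual choice in which every design point of $I$ is a starting point.

*Proof.* At the element of $\Lambda_n$ nearest to $\lambda_n$ we have $E\rho_\lambda^2=O(n^{-2\gamma})$. By (5),

$$\rho_{\hat\lambda}=O_p(n^{-\gamma}),\tag{8}$$

and hence $\hat\lambda=O_p(\lambda_n)$.

For the lower bound, choose $q$ points of $\operatorname{supp}\nu$ so that Lemma 3.2 applies with $D=qd$. Take neighbourhoods of these points at positive distances from one another. For some $p_0>0$ and all large $n$, each has $\nu_n$-mass at least $p_0$. Let $\pi_n$ be the product of the conditional distributions of $\nu_n$ on these neighbourhoods. Then

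$$\rho_{m/n}^2\ge p_0\int\|\Xi_m(\mathbf s)\|^2\,d\pi_n(\mathbf s),\qquad\mathbf s=(s_1,\dots,s_q).$$

Fix $M,c>0$. Call $\mathbf s$ *exceptional* if $\|\Xi_m(\mathbf s)\|\le Mn^{-\gamma}$ for some $m\in n\Lambda_n$ with $m\le cn^{2\gamma}$. By Lemma 3.1, outside an event of probability $o(1)$ this requires

$$\|Z(u)\|\le2M\tau^{-1}n^{-\gamma}e^{u/2}\quad\text{for some }u\le\log(cn^{2\gamma}).$$

Divide this half-line into unit intervals. Stationarity and Lemma 3.2 give, uniformly in $\mathbf s$,

$$P(\mathbf s\text{ is exceptional})\le C\sum_{j\ge0}\big(M\sqrt c\,e^{-j/2}\big)^{1/2}+o(1)\le C(M^2c)^{1/4}+o(1).$$

By Fubini's theorem and Markov's inequality, the exceptional set has $\pi_n$-mass above $\frac12$ with probability at most twice this bound. When its mass is at most $\frac12$, every $\lambda\le c\lambda_n$ in $\Lambda_n$ has $\rho_\lambda\ge(p_0/2)^{1/2}Mn^{-\gamma}$. Thus

$$\limsup_nP(\hat\lambda\le c\lambda_n)\le C(M^2c)^{1/4}+\limsup_nP\big(\rho_{\hat\lambda}\ge(p_0/2)^{1/2}Mn^{-\gamma}\big).$$

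Let $c\to0$ and then $M\to\infty$, using (8). This proves $\hat\lambda\asymp_p\lambda_n$, and Lemma 2.1 gives the rate for $\hat\theta$.

Now let $\nu$ have no atoms. For $c=\lambda/\lambda_n$ in a compact subset of $(0,\infty)$, (2) and Lemma 2.1 give, uniformly,

$$n^\gamma v_\lambda(s)=c^r\bar v(s)+\big(n^\gamma\xi_\lambda(s),0\big)+o_p(1).$$

Let $Q_n(c)$ be the integral defining $R_\lambda^2$ with $v_\lambda$ replaced by the first two terms on the right. Its mean is $Q(c)+o(1)$, where

$$Q(c)=c^{2r}\int\bar v^\top\Gamma\bar v\,d\nu+\frac{\tau^2}c\int\operatorname{tr}\Gamma_{11}\,d\nu .$$

Its variance is at most $C(\nu_n\times\nu_n)\{|s-s'|\le2\lambda\}$, which tends to zero because $\nu$ has no atoms.

The triangle inequality, Lemma 3.1 with $q=1$ and stationarity bound $E\sup_{|c-c'|\le\eta}|Q_n(c)^{1/2}-Q_n(c')^{1/2}|^2$ by

$$C\eta^2+C\,E\sup_{|c-c'|\le\eta}\big\|c^{-1/2}Z(\log c)-c'^{-1/2}Z(\log c')\big\|^2+o(1).$$

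By (6) and dominated convergence, the middle term tends to zero with $\eta$. Hence $n^\gamma R_\lambda-Q(\lambda/\lambda_n)^{1/2}\to0$ in probability, uniformly for $\lambda/\lambda_n$ in compact sets. The unique minimizer of $Q$ is $c_*$. So (4) and $\hat\lambda\asymp_p\lambda_n$ give $\hat\lambda/\lambda_n\to c_*$, and Lemma 2.1 completes the proof. □

Two consequences are worth recording.

1. By Lemma 2.1, every $\lambda\in\Lambda_n$ below $n^{-1/(2r)}$ gives a $\sqrt n$-consistent estimate. The loss in Theorem 3.1 is therefore caused by the selector. Any confidence region of diameter $O_p(n^{-1/2})$ around $\hat\theta$ has coverage tending to zero.
2. The proof shows that $\min_{\Lambda_n}\rho_\lambda$, and hence $\min_{\Lambda_n}R_\lambda$, is itself of exact order $n^{-\gamma}$. Even a selector that knew $x^*$ could not obtain forecasts of a better order from these fits.

## 4 FPE with One or Two Starting Points

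The dimension conditions in Theorem 3.1 cannot be dropped. We begin with a scalar equation and one starting point.

**Theorem 4.1.** *Assume (C1) and (C2). If $d=N_n=1$, then $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*Proof.* The scalar process $Z$ is continuous and ergodic, so it almost surely takes both signs on $[0,\infty)$. By stationarity, it has a zero $u\in[0.7\log n,\,0.75\log n]$ with probability tending to one. For $m=\lfloor e^u\rfloor$ and large $n$ we have $m/n\in\Lambda_n$ and $(m/n)^r\le n^{-1/2}$. Lemma 3.1 gives $\Xi_m=o_p(n^{-1/2})$. By (5), $\hat\lambda^r\le\rho_{\hat\lambda}=O_p(n^{-1/2})$, and Lemma 2.1 applies. □

In the plane we need the probability that $Z$ comes polynomially close to the origin. For constant $\psi$, $Z$ is a rescaled planar Brownian motion, and estimates of this kind go back to Dvoretzky and Erdős (1951) and Spitzer (1958). For other kernels $Z$ need not be Markov. We combine the classical use of $\log\|z\|$ with the ergodic theorem.

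**Lemma 4.1.** *Let $D=2$ and $\kappa>0$. Let $z$ be piecewise continuous on $[a_1,a_2]$ and bounded away from zero and infinity. As $L\to\infty$,*

$$P\big(\|Z(aL)\|>e^{-Lz(a)}\text{ for all }a\in[a_1,a_2]\big)\to\exp\Big(-\frac\kappa2\int_{a_1}^{a_2}\frac{da}{z(a)}\Big).$$

*Proof.* By stationarity take $a_1=0$. The event is monotone in $z$, so approximation from above and below reduces the claim to continuous $z$. Extend $z$ as a constant beyond $a_2$. Let $T$ be the first $u\ge0$ with $\|Z(u)\|\le e^{-Lz(u/L)}$, and note that $P(T=0)\to0$.

Fix $a>0$ and put $\zeta=Z^\top V/\|Z\|^2$. The logarithm of the norm is harmonic in the punctured plane, and its gradient is bounded before $T$. Itô's formula therefore gives

$$E\log\|Z(T\wedge aL)\|-E\log\|Z(0)\|=E\int_0^{T\wedge aL}\zeta(u)\,du.\tag{9}$$

By (7) and $E\|Z(0)\|^{-1}<\infty$, the stationary process $\zeta$ is integrable with mean $-\kappa/2$. The ergodic theorem implies

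$$L^{-1}\sup_{t\le aL}\Big|\int_0^t\{\zeta(u)+\kappa/2\}\,du\Big|\to0$$

almost surely. The convergence also holds in $L^1$, since these variables are dominated by the uniformly integrable averages $L^{-1}\int_0^{aL}|\zeta+\kappa/2|\,du$. The right side of (9) is thus $-\frac\kappa2E(T\wedge aL)+o(L)$.

On $\{0<T\le aL\}$ we have $\log\|Z(T)\|=-Lz(T/L)$. The other contributions to the left side of (9) are $O(1)$, because $E\big|\log\|Z(u)\|\big|$ is finite and constant in $u$. Dividing by $L$ gives

$$E\big[z(T/L);\,T/L\le a\big]=\tfrac\kappa2E\big[(T/L)\wedge a\big]+o(1).$$

Let $F$ be the distribution function of a subsequential limit of $T/L$ on $[0,\infty]$. Then

$$\int_{[0,a]}z\,dF=\frac\kappa2\int_0^a\{1-F(t)\}\,dt$$

at continuity points of $F$, and hence for all $a\ge0$ by right continuity. It follows that $F(0)=0$ and that $F$ is absolutely continuous with $F'=\kappa(1-F)/(2z)$. This equation has a unique solution, which gives the stated limit. □

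**Theorem 4.2.** *Assume (C1) and (C2), and let $\kappa>0$ and $N_nd=2$. If $N_n=2$, suppose the distance between the starting points is bounded away from zero. For $\gamma<\alpha\le\frac12$ define*

$$G(\alpha)=\int_0^1\left[\frac{3(\alpha/\gamma-1)}{2\{r-1-(r-3\alpha)t\}}\right]^\kappa\kappa t^{\kappa-1}\,dt .$$

*Then $0<G(\alpha)<1$, and for $\gamma<\alpha<\frac12$,*

$$P\big(\|\hat\theta-\theta_0\|>n^{-\alpha}\big)\to G(\alpha).$$

*Moreover, for every sequence $M_n\to\infty$ with $M_n=n^{o(1)}$,*

$$P\big(\sqrt n\,\|\hat\theta-\theta_0\|\le M_n\big)\to1-G(\tfrac12).$$

*Proof.* Put $L=\log n$ and write $m=n^a$. The exponents of $n\Lambda_n$ span an interval $[\underline a_n,\bar a_n]$, with $\underline a_n\to\frac23$ and $\bar a_n\to1$. On this interval define

$$\varphi_n(a)=\max\big\{n^{-r(1-a)},\ n^{-a/2}\|Z(aL)\|\big\}.$$

Let $n\hat\lambda=n^{\hat a}$. Lemma 3.1 and (5) give

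$$\varphi_n(\hat a)\le C\min_a\varphi_n(a)+O_p(n^{-1/2}).\tag{10}$$

Fix $\alpha\in(\gamma,\frac12]$ and set $a_0=1-\alpha/r\in(\frac23,2\gamma)$. Then $\hat\lambda^r>n^{-\alpha}$ exactly when $\hat a>a_0$. We compare the minima on the two sides of $a_0$, written as

$$n^{-Y_n^+}=\min_{a\ge a_0}\varphi_n(a),\qquad n^{-Y_n^-}=\min_{a\le a_0}\varphi_n(a).$$

For $y\in(\gamma,\alpha)$, the event $\{Y_n^+<y\}$ says that $\|Z(aL)\|>n^{-(y-a/2)}$ for all $a\in[a_0,1-y/r]$. The event $\{Y_n^-<y\}$ says the same for all $a\in[\underline a_n,a_0]$. In both ranges $a<2\gamma$, so $y-a/2>y-\gamma>0$.

Apply Lemma 4.1, handling $\underline a_n\to\frac23$ by monotonicity in the interval. It gives $P(Y_n^\pm<y)\to F_\pm(y)$, where

$$F_+(y)=\Big(\frac{y/\gamma-1}{2y-a_0}\Big)^\kappa,\qquad F_-(y)=\Big(\frac{2y-a_0}{2y-2/3}\Big)^\kappa .$$

Applied with a function $z$ that jumps at $a_0$, the same lemma gives

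$$P(Y_n^+<y_+,\ Y_n^-<y_-)\to F_+(y_+)F_-(y_-),\qquad y_\pm\in(\gamma,\alpha).$$

So the pair $(Y_n^+,Y_n^-)$, with each coordinate truncated to $[\gamma,\alpha]$, converges in law to an independent pair $(Y^+,Y^-)$. Since $F_+(\gamma)=0$ and $F_+(\alpha)=1$, the law of $Y^+$ is continuous and concentrated on $(\gamma,\alpha)$. In particular, ties have probability zero.

By taking $\eta>0$ small, we can therefore make the event

$$\gamma<Y_n^+<\alpha-\eta,\qquad|Y_n^+-Y_n^-|>\eta$$

have probability as close to one as we wish for all large $n$. On this event the larger of the two minima exceeds both the smaller one and $n^{-1/2}$ by a factor of at least $n^\eta$. By (10), apart from probability $o(1)$, $\hat a$ then lies strictly on the side with the smaller minimum. Consequently,

$$P(\hat\lambda^r>n^{-\alpha})\to P(Y^+>Y^-)=\int_\gamma^\alpha F_-\,dF_+.\tag{11}$$

Substitute $t=(y/\gamma-1)/(2y-a_0)$, so that $dF_+=\kappa t^{\kappa-1}dt$. Direct expansion verifies that

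$$\{r-1-(r-3\alpha)t\}(2y-a_0)=\tfrac32(\alpha/\gamma-1)(2y-\tfrac23).$$

The integral in (11) is thus $G(\alpha)$. It lies in $(0,1)$ because $F_-$ does.

For $\alpha<\frac12$, Lemma 2.1, $b\ne0$ and the continuity of $G$ transfer (11) from $\hat\lambda^r$ to $\|\hat\theta-\theta_0\|$.

For the last claim, Lemma 2.1 gives $\hat\theta-\theta_0=O_p(n^{-1/2})$ on the event $\{\hat\lambda^r\le n^{-1/2}\}$. By (11) with $\alpha=\frac12$, the lower limit of the probability in question is at least $1-G(\frac12)$. Since $M_n=n^{o(1)}$, its upper limit is at most $1-G(\alpha)$ for every $\alpha\in(\gamma,\frac12)$. Now let $\alpha\uparrow\frac12$. □

We close with three remarks.

1. For local linear smoothing with the uniform kernel,
$$G(\alpha)=\frac{3(5\alpha-2)}{4(2-3\alpha)}\log\frac1{3\alpha-1},\qquad G(\tfrac12)=\tfrac34\log2 .$$
The exponential growth example of Section 2 thus exhibits all three regimes, with one, two and three starting points.
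2. The law $G$ does not depend on $f$, $\sigma$, $h$ or $w$. It does depend on the lower end of $\Lambda_n$, through the constant $\frac23$. Since $G(\alpha)\to0$ as $\alpha\downarrow\gamma$, the error in Theorem 4.2 is $o_p(n^{-\gamma})$. For local linear smoothing with $N_nd=2$ and separated starting points, the uniform kernel therefore gives a strictly faster rate than the Epanechnikov kernel.
3. We have not determined the rate when $b=0$. Nor have we treated several starting points that merge so that their limit falls outside Theorem 3.1.
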